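# The possible limit points of the central path in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear semidefinite program with strictly feasible primal and dual, Sporre and Forsgren showed that the limit point of the central path minimizes $-\ln\det U+\operatorname{tr}(M_0U^{-1})$ over the optimal set, where the positive semidefinite matrix $M_0$ is extracted from the path. We prove the exact converse. For a given optimal set, a positive semidefinite matrix $M$ occurs as $M_0$ if and only if $\operatorname{tr}(MU^{-1})$, evaluated at the minimizer, is one of $0,\frac12,\frac34,\frac78,\dots$ or a rational number not less than one.

If the optimal ranks fall short of strict complementarity by $d$, this trace is at most $d-1+2^{-d}$. The limit point therefore lies in an explicit convex subset of the optimal set, and within a factor $d+2^{-d}$ of the analytic center. Every point of this subset is the limit for some program with the same optimal set and the same $d$, provided that $d\le1$, or that the optimal set has dimension at most $d(d+1)/2-2$, or that it consists of diagonal matrices. Without such a condition this can fail.

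**Key words.** Semidefinite programming, central path, analytic center, strict complementarity, majorization.

**AMS subject classifications.** 90C22, 90C51, 15A42.

## 1. Introduction

The subject of this paper is the pair of problems

$$\min_{X\in\mathcal S^n_+}\ \{\operatorname{tr}(CX):\ \operatorname{tr}(A^{(i)}X)=b_i,\ i=1,\dots,m\},\tag{1.1}$$

$$\max_{y\in\mathbb R^m,\,S\in\mathcal S^n_+}\ \Big\{b^Ty:\ \sum_{i=1}^m y_iA^{(i)}+S=C\Big\}.\tag{1.2}$$

The data matrices are real and symmetric, and $\mathcal S^n_+$ is the positive semidefinite cone. Two standard conditions are in force everywhere below.

**Assumption 1.** *No nontrivial linear combination of $A^{(1)},\dots,A^{(m)}$ vanishes.*

**Assumption 2.** *Problem (1.1) has a feasible point with $X\succ0$, and (1.2) has one with $S\succ0$.*

For each $\mu>0$ there is then exactly one feasible triple $(X(\mu),y(\mu),S(\mu))$ with $X(\mu)S(\mu)=\mu I$. These triples form the central path. As $\mu\to0^+$, the path converges to an optimal triple $(\bar X,\bar y,\bar S)$. The optimal set of (1.1) is compact, and the range of $\bar X$ contains the range of each of its members; see de Klerk [6] and Halická, de Klerk and Roos [9].

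Let $p=\operatorname{rank}\bar X$. We assume $p\ge1$, since otherwise $\bar X=0$. The number

$$d=n-\operatorname{rank}\bar X-\operatorname{rank}\bar S$$

is called the *gap*, so strict complementarity means $d=0$. After an orthogonal change of basis, the optimal set is $\{V\oplus0:V\in\mathcal F\}$ with $\mathcal F\subset\mathcal S^p_+$. Matrices are partitioned so that block 1 comprises the first $p$ coordinates and block 2 the rest.

If $d=0$, then $\bar X_{11}$ is the analytic center of $\mathcal F$, that is, the maximizer of the determinant; see Luo, Sturm and Zhang [13]. For $d>0$ this can fail [9]. Sporre and Forsgren [18] introduced

$$M(\mu)=X_{12}\big(X_{22}-X_{21}X_{11}^{-1}X_{12}\big)^{-1}X_{21}=X_{11}(X^{-1})_{11}X_{11}-X_{11},\qquad X=X(\mu),\tag{1.3}$$

where the second expression follows by block inversion. They proved that $M(\mu)$ stays bounded as $\mu\to0^+$. Their main result [18, Thm. 2.1] states that if $M$ is any accumulation point $M_0$ of $M(\mu)$, then $\bar X_{11}$ solves

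$$\min\ \{-\ln\det U+\operatorname{tr}(MU^{-1}):\ U\in\mathcal F,\ U\succ0\}.\tag{1.4}$$

Halická, de Klerk and Roos [10] described the limit as the analytic center of a certain subset of the optimal set. Da Cruz Neto, Ferreira and Monteiro [5] characterized it by a barrier problem when the degenerate diagonal blocks of the path are $O(\sqrt\mu)$. Basu and Mohammad-Nezhad [2, 3] gave an algebraic representation of the limit and bounded the convergence rate and the ramification of the path; see [14] for weighted paths. Pataki [16] parametrized the data of all programs with $d>0$. To our knowledge, it has not been determined which problems (1.4) arise from a central path, or which points of $\mathcal F$ can be the limit for a given gap.

We answer the first question completely. The function $M(\mu)$ has a limit $M_0$, and $\operatorname{tr}(M_0\bar X_{11}^{-1})$ belongs to

$$\mathcal T=\{1-2^{-j}:j=0,1,2,\dots\}\cup\big(\mathbb Q\cap[1,\infty)\big).\tag{1.5}$$

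Conversely, every problem (1.4) with $M\succeq0$ whose second term has a value in $\mathcal T$ at the solution comes from a central path (Theorem 3.1).

For the second question, we show that

$$\max_{V\in\mathcal F}\operatorname{tr}(\bar X_{11}^{-1}V)\le p+\kappa_d,\qquad\text{where}\quad\kappa_d=d-1+2^{-d}.\tag{1.6}$$

The classical orthogonality argument gives the weaker bound $p+d$. Condition (1.6) is also *sufficient* for a positive definite member of $\mathcal F$ to be a limit point with gap $d$ if $d\le1$, if $\dim\mathcal F\le d(d+1)/2-2$, or if $\mathcal F$ consists of diagonal matrices (Theorem 4.1). For every $\mathcal F$, it becomes sufficient when $\kappa_d$ is replaced by $d/2$. Neither $\kappa_d$ nor $d/2$ can be improved to another constant depending only on $d$.

Section 2 reduces both questions to an identity for one positive definite matrix. They are treated in Sections 3 and 4. Section 5 applies the results to the example below, Section 6 bounds the distance from the analytic center, and Section 7 concludes.

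### 1.1. Notation

A *spectrahedron of order $p$* will mean a compact set $\mathcal F$ that is the intersection of $\mathcal S^p_+$ with an affine subspace and contains a positive definite matrix. Its positive definite members form the set $\mathcal F^\circ$. We write $W\perp\mathcal F$ if $\operatorname{tr}(WV)$ has the same value for all $V\in\mathcal F$.

A *program with optimal set $\mathcal F$* is a problem (1.1), of any order $n\ge p$, that satisfies Assumptions 1 and 2 and has optimal set $\{V\oplus0:V\in\mathcal F\}$.

For $M\succeq0$, the objective of (1.4) is strictly convex [18, proof of Lemma 2.3] and tends to infinity at the singular members of $\mathcal F$. Hence (1.4) has a unique solution $U(M)$. It is the only $U\in\mathcal F^\circ$ with

$$U^{-1}+U^{-1}MU^{-1}\perp\mathcal F.\tag{1.7}$$

The eigenvalues of $K\in\mathcal S^p_+$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>p$. The Frobenius norm is $\|\cdot\|$.

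### 1.2. A motivating example

The counterexample of [9], which is also studied in [18], is to minimize $x_{44}$ over $X\in\mathcal S^4_+$ subject to

$$x_{11}+x_{22}=1,\quad x_{33}+2x_{24}=0,\quad x_{44}+2x_{23}=0,\quad x_{34}=0.$$

Here $p=2$, $d=1$ and $\mathcal F=\{V\in\mathcal S^2_+:\operatorname{tr}V=1\}$. The analytic center is $I/2$, but $\bar X_{11}=\operatorname{diag}(0.4,0.6)$. We shall see that no program with this optimal set and gap one, however large, has a limit farther from the center.

## 2. Reduction to a matrix identity

For $H=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ and $Z\succ0$, let $Y=Z^{-1}$ and

$$\varphi(t)=\operatorname{tr}\big(t^{H/2}Z\,t^{H/2}Y\big)=\sum_{i,j}z_{ij}y_{ij}\,t^{(\alpha_i+\alpha_j)/2}=\sum_w\gamma_wt^w,\qquad t>0.$$

The $\alpha_i$ are called *exponents*, and those in $(0,1)$ are *interior*. We put

$$\Gamma_{ab}=\sum_{\alpha_i=a,\ \alpha_j=b}z_{ij}y_{ij},\qquad\text{so that}\qquad\gamma_w=\sum_{a+b=2w}\Gamma_{ab}.$$

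The symmetric matrix $(z_{ij}y_{ij})$ has unit row sums. Therefore

$$\varphi(1)=n,\qquad\varphi'(1)=\operatorname{tr}H.\tag{2.1}$$

**Definition 2.1.** *The pair $(H,Z)$ is* balanced *if the exponents are rational, $\alpha_1=\dots=\alpha_p=0$, $0<\alpha_i\le1$ for $i>p$, and $\varphi(t)=\gamma_0+\gamma_1t$. Its* gap *is the number of interior exponents, counted with multiplicity.*

The first lemma attaches such a pair to every program. Scaling the path by powers of $\mu$ is an established device. It was used by Halická [8] for the exponents $0,1$, and in [5] for $0,\frac12,1$.

We use one standard fact; see [4, Chap. 3]. A semialgebraic function of $\mu>0$ either vanishes for all small $\mu$, or is asymptotic to $c\mu^a$ as $\mu\to0^+$, with $c\ne0$ and $a$ rational.

**Lemma 2.1.** *For every program with optimal set $\mathcal F$ and gap $d$, there is a balanced pair with gap $d$ such that $Z_{11}=\bar X_{11}$, $Y_{11}\perp\mathcal F$, and $M(\mu)\to Z_{11}Y_{11}Z_{11}-Z_{11}$ as $\mu\to0^+$.*

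**Proof.** The central path is semialgebraic and converges. Hence each $v\ne0$ has a rational order $a(v)\ge0$ with $v^TX(\mu)v\sim c\mu^{a(v)}$ for some $c>0$. The sets

$$E_a=\{v:\ v^TX(\mu)v=O(\mu^a)\}$$

are nested subspaces, so $a(v)$ takes only finitely many values $a_1<\dots<a_k$. Let $H$ be the symmetric matrix that acts as multiplication by $a_j$ on $E_{a_j}\cap E_{a_{j+1}}^\perp$, where $E_{a_{k+1}}=\{0\}$. An eigenvector $v$ of $H$ has eigenvalue $a(v)$.

Since $a(v)>0$ exactly when $\bar Xv=0$, the null space of $H$ is the range of $\bar X$. A rotation of the last $n-p$ coordinates, which does not affect $M(\mu)$, makes $H$ diagonal.

Let $Z(\mu)=\mu^{-H/2}X(\mu)\mu^{-H/2}$. This matrix is positive definite with bounded diagonal, so it is bounded. Being semialgebraic, it converges to some $Z\succeq0$. By construction, $v^TZv>0$ for every eigenvector $v$ of $H$.

We show that $Z\succ0$. Feasibility gives

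$$\operatorname{tr}\big((X(s\mu)-X(\mu))(S(t\mu)-S(\mu))\big)=0,\qquad s,t>0.\tag{2.2}$$

For $s=t=4$, this implies $\operatorname{tr}(X(4\mu)S(\mu))\le5n\mu$, and hence $X(4\mu)\preceq5nX(\mu)$. Scaling and taking the limit gives $2^HZ\,2^H\preceq5nZ$. The null space of $Z$ is thus invariant under $2^H$. If it were nontrivial, it would contain an eigenvector of $H$, which is impossible.

Now $S(\mu)=\mu^{(I-H)/2}Z(\mu)^{-1}\mu^{(I-H)/2}$ converges, and $Z(\mu)^{-1}\to Y\succ0$. It follows that all $\alpha_i\le1$, and that the exponent 1 has multiplicity $\operatorname{rank}\bar S$. So there are $d$ interior exponents. Moreover,

$$\operatorname{tr}(X(s\mu)S(t\mu))/\mu\to\sum_w\gamma_ws^wt^{1-w}.$$

Dividing (2.2) by $\mu$ and taking the limit, we obtain

$$\sum_w\gamma_w(s^w-1)(t^{1-w}-1)=0.$$

The functions $s^w-1$, $w>0$, are linearly independent. Hence $\gamma_w=0$ for $0<w<1$, and the pair is balanced.

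Finally, $X_{11}(\mu)\to Z_{11}$ and $(X(\mu)^{-1})_{11}=S_{11}(\mu)/\mu\to Y_{11}$. The limit of $M(\mu)$ follows from (1.3). For $V\in\mathcal F$, the matrix $(V\oplus0)-\bar X$ is orthogonal to $S(\mu)-\bar S$, and $\bar S_{11}=0$. Thus $S_{11}(\mu)\perp\mathcal F$, and therefore $Y_{11}\perp\mathcal F$. ∎

The next lemma shows that a central path imposes no further condition.

**Lemma 2.2.** *Let $\mathcal F$ be a spectrahedron of order $p$. Let $(H,Z)$ be balanced with gap $d$, and let $Z_{11}\in\mathcal F$ and $Y_{11}\perp\mathcal F$. Then some program with optimal set $\mathcal F$ and gap $d$ has $\bar X_{11}=Z_{11}$ and $M(\mu)=Z_{11}Y_{11}Z_{11}-Z_{11}$ for all $\mu>0$.*

**Proof.** Let $Z^{[w]}$ and $Y^{[w]}$ be obtained from $Z$ and $Y$ by keeping the entries with $\alpha_i+\alpha_j=2w$ and replacing the others by zero. Let $L$ be the span of the matrices $(V-Z_{11})\oplus0$ for $V\in\mathcal F$ and the matrices $Z^{[w]}$ for $w>0$. Take the $A^{(i)}$ to be a basis of $L^\perp$, and set

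$$b_i=\operatorname{tr}(A^{(i)}Z^{[0]}),\qquad C=Y^{[1]}.$$

Parts with different $w$ have disjoint supports. Further, $\operatorname{tr}(Z^{[w]}Y^{[w]})=\gamma_w=0$ for $0<w<1$, and $Y_{11}\perp\mathcal F$. Hence $Y^{[w]}\in L^\perp$ for all $w<1$. The positive definite matrices

$$X(\mu)=\mu^{H/2}Z\mu^{H/2}=\sum_w\mu^wZ^{[w]},\qquad S(\mu)=\mu X(\mu)^{-1}=\sum_w\mu^{1-w}Y^{[w]}$$

are therefore feasible. So both assumptions hold, and these matrices form the central path. The limits are $Z^{[0]}$ and $Y^{[1]}$, so the gap is $d$. Formula (1.3) gives the stated $M(\mu)$.

Every optimal solution has its range in that of $Z^{[0]}$, and so has the form $V\oplus0$. Every feasible matrix of this form is complementary to $Y^{[1]}$, hence optimal. Since the supports are disjoint, $V\oplus0$ is feasible exactly when $V\in\mathcal F$. ∎

We can now separate the role of $\mathcal F$ from that of the rest of the program.

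**Definition 2.2.** *The set $\mathcal K_d$ consists of the $p\times p$ matrices $K$ for which some balanced pair with gap $d$ has $Z_{11}=I$ and $Y_{11}=I+K$. A matrix $K$* fits *a point $U\in\mathcal F^\circ$ if $U^{-1/2}(I+K)U^{-1/2}\perp\mathcal F$.*

For such a pair, put $G=Z_{12}$ and $B=Y_{22}$. Block inversion gives

$$Z_{22}=B^{-1}+G^TG,\qquad Y_{12}=-GB,\qquad K=GBG^T\succeq0.\tag{2.3}$$

**Lemma 2.3.** *Let $U\in\mathcal F^\circ$. There is a program with optimal set $\mathcal F$ and gap $d$ for which $\bar X_{11}=U$ and $M(\mu)\to M$ if and only if $K=U^{-1/2}MU^{-1/2}$ belongs to $\mathcal K_d$ and fits $U$.*

**Proof.** The matrices $T=U^{\pm1/2}\oplus I$ commute with $H$, so replacing $Z$ by $TZT$ does not change $\varphi$. These substitutions pass between pairs with $(Z_{11},Y_{11})=(I,I+K)$ and pairs with

$$Z_{11}=U,\qquad Y_{11}=U^{-1/2}(I+K)U^{-1/2}=U^{-1}+U^{-1}MU^{-1}.$$

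The claim now follows from Lemmas 2.1 and 2.2. ∎

## 3. Derivation of the possible limit problems

Call a finite sequence in $(0,1)$ *mediated* if every term is the midpoint of two distinct numbers, each of which is 0, 1 or a term. This is a one-dimensional form of the mediated sets of Reznick [17], with repetitions allowed.

**Lemma 3.1.** *The interior exponents of a balanced pair form a mediated sequence. If $Z_{11}=I$ and $Y_{11}=I+K$, then*

$$\operatorname{tr}K=\sum_{0<\alpha_i<1}(1-\alpha_i).\tag{3.1}$$

**Proof.** Suppose that an interior exponent $a$ is not the midpoint of two distinct exponents. Then $0=\gamma_a=\Gamma_{aa}$. But $\Gamma_{aa}$ is the trace of a product of two positive definite matrices, a contradiction.

By (2.1), $\gamma_0=\varphi(1)-\varphi'(1)=\sum_{i=1}^n(1-\alpha_i)$. Since also $\gamma_0=\operatorname{tr}(Z_{11}Y_{11})=p+\operatorname{tr}K$, we obtain (3.1). ∎

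**Lemma 3.2.** *Let $\beta_1\ge\dots\ge\beta_d$ be mediated. Then either $\beta_j=2^{-j}$ for all $j$, or $\sum_j\beta_j\ge1$. For each $d$ there are only finitely many mediated sequences of length $d$.*

**Proof.** Put $\beta_0=1$ and $\beta_{d+1}=0$. For $1\le j\le d$, choose indices $l(j)$ and $h(j)$ with

$$2\beta_j=\beta_{l(j)}+\beta_{h(j)},\qquad\beta_{l(j)}<\beta_j<\beta_{h(j)}.$$

Then $h(j)<j$, so $\varepsilon_j=2\beta_j-\beta_{j-1}\ge\beta_{l(j)}\ge0$. Also,

$$\sum_{j=1}^d\varepsilon_j=\sum_{j=1}^d\beta_j+\beta_d-1.$$

Suppose that $\sum_{j=1}^d\beta_j<1$. Then every $\varepsilon_j<\beta_d$, which forces $\beta_{l(j)}=0$. By induction, all terms are powers of two, and so they are integer multiples of $\beta_d$. The same holds for $\varepsilon_j$, whence $\varepsilon_j=0$. This gives $\beta_j=2^{-j}$.

For the last claim, consider two sequences that admit the same maps $l$ and $h$. Their difference $x$ satisfies $2x_j=x_{l(j)}+x_{h(j)}$ and $x_0=x_{d+1}=0$. If $|x_j|$ is maximal, then $x_{h(j)}=x_j$. Iterating $h$ leads to the index 0, so $x=0$. There are finitely many choices of $l$ and $h$. ∎

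If the interior exponents $\alpha_i$ are mediated, so are the numbers $1-\alpha_i$. Applying Lemma 3.2 to both sequences, we get

$$\operatorname{tr}K\in\mathcal T\quad\text{and}\quad1-2^{-d}\le\operatorname{tr}K\le\kappa_d\qquad\text{for all }K\in\mathcal K_d.\tag{3.2}$$

For the converse, we assemble balanced pairs from two kinds of pieces. The function $\varphi$ is additive under direct sums.

**Lemma 3.3.** *(a) Let $G$ have columns $g_1,\dots,g_r\in\mathbb R^p$, and let*

$$H=0\oplus\operatorname{diag}(a_1,\dots,a_r),\qquad Z=\begin{pmatrix}I&G\\G^T&I+G^TG\end{pmatrix}.$$

*Then $Z\succ0$, $Y_{11}=I+GG^T$ and*

$$\varphi(t)=p+\sum_j\Big(t^{a_j}+\|g_j\|^2(1-t^{a_j/2})^2\Big).$$

*(b) For any exponents $\alpha_i$ and any weights $\omega_{ij}=\omega_{ji}\ge0$, there is a $Z\succ0$ with*

$$\varphi(t)=\sum_it^{\alpha_i}+\sum_{i<j}\omega_{ij}\big(t^{\alpha_i/2}-t^{\alpha_j/2}\big)^2.$$

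**Proof.** In (a), the Schur complement of the first block is $I$, and

$$Y=\begin{pmatrix}I+GG^T&-G\\-G^T&I\end{pmatrix}.$$

The formula follows by multiplying corresponding entries.

For (b), maximize

$$\ln\det Z+2\sum_{i<j,\ \omega_{ij}>0}\omega_{ij}\ln z_{ij}$$

over the positive definite matrices with unit diagonal that have $z_{ij}>0$ whenever $\omega_{ij}>0$. This domain is nonempty, bounded and relatively open. All terms are nonpositive, and at each boundary point at least one tends to $-\infty$. So the maximum is attained.

Stationarity gives $z_{ij}y_{ij}=-\omega_{ij}$ for all $i\ne j$. The unit row sums then give $z_{ii}y_{ii}=1+\sum_{j\ne i}\omega_{ij}$, and the formula follows. ∎

We can now state the main result. The sum of binomial squares in its proof is of the kind that Reznick [17] associates with a mediated set.

**Theorem 3.1.** *Let $\mathcal F$ be a spectrahedron of order $p$, in the sense of Section 1.1, and let $\mathcal T$ be given by (1.5).*

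*(a) For every program with optimal set $\mathcal F$ and gap $d$, the limit $M_0=\lim_{\mu\to0^+}M(\mu)$ exists and $\bar X_{11}=U(M_0)$. The number $\kappa=\operatorname{tr}(M_0\bar X_{11}^{-1})$ belongs to $\mathcal T$ and satisfies*

$$1-2^{-d}\le\kappa\le d-1+2^{-d}.$$

*(b) Conversely, let $M\in\mathcal S^p_+$ satisfy $\operatorname{tr}(M\,U(M)^{-1})\in\mathcal T$. Then some program with optimal set $\mathcal F$ has $M_0=M$ and $\bar X_{11}=U(M)$.*

**Proof.** Part (a) follows from Lemmas 2.1 and 2.3, together with (1.7) and (3.2).

For (b), let $U=U(M)$, $K=U^{-1/2}MU^{-1/2}$ and $\kappa=\operatorname{tr}K\in\mathcal T$. By (1.7), $K$ fits $U$. By Lemma 2.3, it suffices to show that $K\in\mathcal K_d$ for some $d$. If $\kappa=0$, take $H=0$ and $Z=I$. Assume from now on that $\kappa>0$.

First we choose the exponents. We need numbers $\beta_0=0$, $\beta_1=\frac12$ and $\beta_2,\dots,\beta_d\in(0,\frac12)$ with sum $\kappa$ such that, for each $j\ge2$,

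$$2\beta_j=\beta_{l(j)}+\beta_{h(j)},\qquad\beta_{l(j)}<\beta_{h(j)},\qquad l(j),h(j)\in\{0,\dots,d\}.$$

For $\kappa=1-2^{-d}$, take $\beta_j=2^{-j}$ for $j\ge1$. For $\kappa=1$, take $\frac12,\frac14,\frac14$. For rational $\kappa>1$, choose an integer $N\ge2$ with $N\kappa\in\mathbb Z$. Then choose an integer $e\ge1$ so large that the integer

$$k=N\big(1+2^e(\kappa-1)\big)-N(N-1)/2$$

is nonnegative. Take the numbers $2^{-1},\dots,2^{-e}$, the numbers $2^{-e}j/N$ for $1\le j<N$, and $k$ further copies of $2^{-e}/N$. They have the midpoint property, and their sum is

$$1-2^{-e}+2^{-e}\Big(\frac{N-1}2+\frac kN\Big)=\kappa.$$

Next we choose the weights. Consider the random walk that moves from $j\ge2$ to $l(j)$ or $h(j)$ with equal probability, and stops on reaching 0 or 1. Iterating $h$ leads from every $j\ge2$ to 1, so the expected duration is finite. Start one walk at each of $1,\dots,d$, and let $f_i$ be the expected total number of visits to $i$. Then

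$$f_i=1+\tfrac12\sum_{j\ge2:\ i\in\{l(j),h(j)\}}f_j,\qquad i=1,\dots,d.\tag{3.3}$$

Put $x_i=t^{(1-\beta_i)/2}$, so that $x_{l(j)}x_{h(j)}=x_j^2$. Lemma 3.3(b) gives a pair of order $d+1$, with exponents $1-\beta_0,\dots,1-\beta_d$, whose function is

$$\varphi_1(t)=\sum_{i=0}^dx_i^2+\sum_{j=2}^d\frac{f_j}2\big(x_{l(j)}-x_{h(j)}\big)^2.$$

By (3.3), the terms $x_2^2,\dots,x_d^2$ cancel. Thus $\varphi_1(t)=f_1t^{1/2}+ct$ for some $c$. By (2.1), we have $f_1+c=d+1$ and $f_1/2+c=d+1-\kappa$. Hence $f_1=2\kappa$.

Finally, apply Lemma 3.3(a) with $G=K^{1/2}$ and all $a_j=1$. This gives a pair with $Z_{11}=I$, $Y_{11}=I+K$ and

$$\varphi_2(t)=p+pt+\kappa(1-t^{1/2})^2.$$

The terms in $t^{1/2}$ cancel in $\varphi_2+\varphi_1$. The direct sum of the two pairs is therefore balanced, and $K\in\mathcal K_d$. ∎

## 4. The limit points for a given gap

Let $\mathcal L_d(\mathcal F)$ be the set of matrices $\bar X_{11}$ that arise from programs with optimal set $\mathcal F$ and gap $d$. By Lemma 2.3, a point $U\in\mathcal F^\circ$ belongs to $\mathcal L_d(\mathcal F)$ exactly when some member of $\mathcal K_d$ fits it. We compare $\mathcal L_d(\mathcal F)$ with the convex sets

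$$\mathcal G_\tau(\mathcal F)=\Big\{U\in\mathcal F^\circ:\ \max_{V\in\mathcal F}\operatorname{tr}(U^{-1}V)\le p+\tau\Big\},\qquad\tau\ge0.$$

The set $\mathcal G_0(\mathcal F)$ consists of the analytic center, as in the equivalence theorem of Kiefer and Wolfowitz [12].

**Lemma 4.1.** *A point $U\in\mathcal F^\circ$ belongs to $\mathcal G_\tau(\mathcal F)$ if and only if some $K\succeq0$ with $\operatorname{tr}K=\tau$ fits $U$.*

**Proof.** Replacing $\mathcal F$ by $U^{-1/2}\mathcal FU^{-1/2}$, we may assume that $U=I$. If such a $K$ exists, then $\operatorname{tr}V\le\operatorname{tr}((I+K)V)=p+\tau$ on $\mathcal F$.

Conversely, let $\max_{V\in\mathcal F}\operatorname{tr}V=p+\delta\le p+\tau$. This semidefinite program is strictly feasible, so its dual attains the same value. Thus there is a $W\succeq I$ with $\operatorname{tr}(WV)=p+\delta$ on $\mathcal F$. In particular, $\operatorname{tr}W=p+\delta$. Take $K=\frac{p+\tau}{p+\delta}W-I$. ∎

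We next determine the members of $\mathcal K_d$ with the largest trace. They correspond to repeated halving of the exponents, as in Sturm's example for error bounds [19]. Put $c_j=1-2^{-j}$, so that

$$c_0=0,\qquad2c_{j+1}=1+c_j,\qquad c_1+\dots+c_d=\kappa_d.$$

**Lemma 4.2.** *Let $K\in\mathcal S^p_+$.*

*(a) If $\operatorname{tr}K=d/2$, then $K\in\mathcal K_d$.*

*(b) If $d\ge1$ and $\operatorname{tr}K=\kappa_d$, then $K\in\mathcal K_d$ if and only if*

$$\lambda_1+\dots+\lambda_k\ge c_{d-1}+\dots+c_{d-k},\qquad k=1,\dots,d-1.\tag{4.1}$$

**Proof.** (a) Use Lemma 3.3(a) with $d$ zero columns of exponent $\frac12$ and the $p$ columns of $K^{1/2}$ with exponent 1. The coefficient of $t^{1/2}$ is $d-2\operatorname{tr}K=0$.

(b) Put $a_j=2^{j-d}$ for $j=0,\dots,d$.

Assume (4.1), and let $r\ge\max\{p,2\}$. We claim that the nonincreasing vector

$$x=(c_{d-1},\dots,c_1,c_d/r,\dots,c_d/r)\in\mathbb R^{d-1+r}$$

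is majorized by $(\lambda_1,\dots,\lambda_{d-1+r})$. The inequalities between partial sums hold for $k\le d-1$, and the total sums agree. For $k\ge d-1$, the partial sums of $x$ are affine in $k$ and those of $\lambda$ are concave. This proves the claim.

Horn's theorem [11] states that a real symmetric matrix with given diagonal and eigenvalues exists whenever the diagonal is majorized by the eigenvalues. So $Q(K\oplus0)Q^T$ has diagonal $x$ for some orthogonal $Q$. The matrix $G=(K^{1/2}\ \ 0)\,Q^T$ satisfies $GG^T=K$, and its squared column norms are the entries of $x$.

Give the first $d-1$ columns the exponents $a_{d-1},\dots,a_1$, and the remaining ones the exponent $a_d=1$. Append a zero column with exponent $a_0$. By Lemma 3.3(a), the only powers in $\varphi$ other than $1$ and $t$ are $t^{a_j}$ with $0\le j<d$. Their coefficients are $1+c_j-2c_{j+1}=0$. Hence $K\in\mathcal K_d$.

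Conversely, let $K\in\mathcal K_d$, and take a pair as in Definition 2.2. By (3.1), its interior exponents sum to $1-2^{-d}$. By Lemma 3.2, they are $a_0,\dots,a_{d-1}$, each occurring once.

If $a\ne b$ are positive exponents, uniqueness of binary expansions shows that no other pair of exponents has the sum $a+b$. Thus $\Gamma_{ab}=0$. The unit row sums then give $\Gamma_{a_ja_j}=1-\Gamma_{0a_j}$ for $j<d$. In addition,

$$0=\gamma_{a_0/2}=2\Gamma_{0a_0},\qquad0=\gamma_{a_j}=\Gamma_{a_ja_j}+2\Gamma_{0a_{j+1}}\quad(j<d).$$

By induction, $\Gamma_{a_ja_j}=1+c_j$ for $j<d$.

Use the notation of (2.3), and let $A=Z_{22}$. Let $E$ consist of the columns of the identity matrix of order $n-p$ that correspond to $a_{d-1},\dots,a_{d-k}$. Put $\sigma=k+c_{d-1}+\dots+c_{d-k}$. The values of $\Gamma$ just found give

$$\operatorname{tr}(E^TABE)=\sigma=\operatorname{tr}\big((E^TAE)(E^TBE)\big).$$

Define

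$$D=(E^TBE)^{1/2},\qquad P=B^{1/2}ED^{-1},\qquad J=B^{1/2}G^TGB^{1/2}.\tag{4.2}$$

Then $P$ has orthonormal columns and $B^{1/2}AB^{1/2}=I+J$. The nonzero eigenvalues of $J$ are those of $K$. By the Cauchy–Schwarz inequality,

$$\sigma^2=\Big(\operatorname{tr}\big((A^{1/2}ED)^TA^{1/2}BED^{-1}\big)\Big)^2\le\sigma\operatorname{tr}\big(P^T(I+J)P\big)\le\sigma\,(k+\lambda_1+\dots+\lambda_k).$$

The last step is Ky Fan's maximum principle. Dividing by $\sigma$ gives (4.1). ∎

**Theorem 4.1.** *For every spectrahedron $\mathcal F$ of order $p$ and every $d\ge0$,*

$$\mathcal G_{d/2}(\mathcal F)\subseteq\mathcal L_d(\mathcal F)\subseteq\mathcal G_{\kappa_d}(\mathcal F).$$

*The second inclusion is an equality in each of the following cases:*

*(i) $d\le1$;*

*(ii) $\dim\mathcal F\le d(d+1)/2-2$;*

*(iii) all members of $\mathcal F$ are diagonal.*

**Proof.** The first inclusion follows from Lemmas 4.1 and 4.2(a). The second follows from (3.2) and Lemma 4.1. For $d\le1$ we have $\kappa_d=d/2$, which settles (i).

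Let $d\ge2$ and $U\in\mathcal G_{\kappa_d}(\mathcal F)$. By Lemma 4.1, the matrices $K\succeq0$ of trace $\kappa_d$ that fit $U$ form a nonempty compact convex set. It suffices to find a member of rank at most $d-1$. Such a matrix satisfies

$$\lambda_1+\dots+\lambda_k\ge\frac{k\kappa_d}{d-1}>k,\qquad k=1,\dots,d-1,$$

and so belongs to $\mathcal K_d$ by Lemma 4.2(b).

The set is cut out of $\mathcal S^p_+$ by $\dim\mathcal F+1$ linear equations. The bound of Barvinok [1] and Pataki [15] states that an extreme point of a set cut out by $s$ equations has rank $\rho$ with $\rho(\rho+1)/2\le s$. In case (ii), this gives $\rho\le d-1$.

In case (iii), the equations involve only the diagonal of $K$. We may therefore replace $K$ by $vv^T$, where $v_i=\sqrt{k_{ii}}$. ∎

The next result shows that the dimension bound in (ii) is within one of the best possible for $d\ge3$, and that $d/2$ cannot be increased.

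**Proposition 4.1.** *(a) For each $d\ge3$, there is an $\mathcal F$ of dimension $d(d+1)/2$ with $\mathcal L_d(\mathcal F)\ne\mathcal G_{\kappa_d}(\mathcal F)$.*

*(b) For each $d\ge1$ and $\tau>d/2$, there is an $\mathcal F$ with $\mathcal G_\tau(\mathcal F)\not\subseteq\mathcal L_d(\mathcal F)$.*

**Proof.** (a) Let $p=d+1$, $\theta=\kappa_d/d$ and

$$\mathcal F=\{V\oplus v:\ V\in\mathcal S^d_+,\ v\ge0,\ (1+\theta)\operatorname{tr}V+v=p+\kappa_d\}.$$

A matrix $K\succeq0$ fits $I$ exactly when the diagonal blocks of $I+K$ are $c(1+\theta)I_d$ and $c$, where necessarily $c\ge1$. Then $\operatorname{tr}K=c(p+\kappa_d)-p$. If $\operatorname{tr}K\le\kappa_d$, it follows that $c=1$, and semidefiniteness forces $K=\theta I_d\oplus0$.

This matrix shows that $I\in\mathcal G_{\kappa_d}(\mathcal F)$. But $\theta<c_{d-1}$, since $2^d-1>2d$. Thus (4.1) fails, and $I\notin\mathcal L_d(\mathcal F)$.

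(b) We first show that there is an $\eta>0$, depending only on $d$, such that every $K\in\mathcal K_d$ with $\kappa=\operatorname{tr}K>d/2$ has $\lambda_1\ge\eta$.

Take a pair for $K$, and let $n_a$ be the multiplicity of the exponent $a$. For diagonal $T$,

$$\operatorname{tr}(TZTY)=\|Y^{1/2}TZ^{1/2}\|^2\ge\operatorname{tr}\big((Y^{1/2}TZ^{1/2})^2\big)=\operatorname{tr}T^2,$$

which is an inequality of Fiedler [7]. Hence $\Lambda=(\Gamma_{ab})-\operatorname{diag}(n_a)$ is positive semidefinite. Let $x(t)$ be the vector with entries $t^{a/2}$, indexed by the distinct exponents. For $0<t\le1$,

$$x(t)^T\Lambda x(t)=\varphi(t)-\sum_it^{\alpha_i}=\kappa+(d-\kappa)t-\sum_{0<\alpha_i<1}t^{\alpha_i}\le d.$$

Thus $\operatorname{tr}(\Lambda R)\le d$, where $R=\int_0^1x(t)x(t)^Tdt\succ0$. By Lemma 3.2, only finitely many matrices $R$ occur for a given $d$. So there is a constant $\Omega$, depending only on $d$, with $\Gamma_{bb}\le\Omega$ for every interior exponent $b$.

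Let $a$ be the smallest positive exponent. By (3.1), $a<\frac12$. By Lemma 3.1, $b=2a$ is an exponent, and it is interior. Since $0=\gamma_a=\Gamma_{aa}+2\Gamma_{0b}$ and $\Gamma_{aa}\ge1$, we have $-\Gamma_{0b}\ge\frac12$.

Now let $E$ select the indices with exponent $b$, and use (4.2). From $B^{-1}\preceq Z_{22}$ we get $\|B^{-1/2}ED\|^2\le\Gamma_{bb}$. Therefore

$$\tfrac12\le-\Gamma_{0b}=\operatorname{tr}(E^TG^TGBE)=\operatorname{tr}\big((B^{-1/2}ED)^TJP\big)\le\sqrt{\Omega d}\;\lambda_1.$$

This provides $\eta$.

Put $K_0=\frac\tau{p-1}I_{p-1}\oplus0$ and

$$\mathcal F=\{V\succeq0:\operatorname{tr}((I+K_0)V)=p+\tau\}.$$

Then $I\in\mathcal G_\tau(\mathcal F)$. Any $K\in\mathcal K_d$ that fits $I$ equals $c(I+K_0)-I$ with $c\ge1$. Its trace exceeds $d/2$, and its largest eigenvalue has multiplicity $p-1$. Hence $\eta\le\kappa_d/(p-1)$, which is false for large $p$. ∎

## 5. The example of Section 1.2 revisited

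For $\mathcal F=\{V\in\mathcal S^2_+:\operatorname{tr}V=1\}$, the maximum in (1.6) is $1/\lambda_{\min}(\bar X_{11})$. Consequently,

$$\mathcal L_d(\mathcal F)=\Big\{U\in\mathcal F:\ \lambda_{\min}(U)\ge\frac1{d+1+2^{-d}}\Big\}\qquad\text{for all }d\ge0.$$

For $d\ne2$, this is Theorem 4.1. For $d=2$, every $K\in\mathcal S^2_+$ of trace $\frac54$ has $\lambda_1\ge\frac58>c_1$, so Lemmas 4.1 and 4.2(b) apply directly.

The set $\mathcal F$ is a disc, and the sets $\mathcal L_d(\mathcal F)$ are concentric discs. For $d=1$ the condition is $\lambda_{\min}(U)\ge0.4$. The limit found in [9] thus lies on the boundary of $\mathcal L_1(\mathcal F)$.

The matrix $M_0$ of the example can also be found exactly. By (1.7), $M_0=c\bar X_{11}^2-\bar X_{11}$ for some $c$. Theorem 3.1(a) gives $\operatorname{tr}(M_0\bar X_{11}^{-1})=\frac12$, so $c=\frac52$. Hence $M_0=\operatorname{diag}(0,0.3)$, which confirms the numerical value reported in [18].

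## 6. Distance from the analytic center

By Theorem 3.1(a), $M_0=0$ if and only if strict complementarity holds; a related criterion is given in [10]. Convergence to the analytic center is the case $d=0$ of the following bounds, which do not depend on $n$ or $m$.

**Corollary 6.1.** *Consider a program with optimal set $\mathcal F$ and gap $d$, and let $U_a$ be the analytic center of $\mathcal F$. Then*

$$\frac{U_a}{d+2^{-d}}\preceq\bar X_{11}\preceq(d+2^{-d})\,U_a$$

*and*

$$\frac{\det\bar X_{11}}{\det U_a}\ge\frac{1+\kappa_d}{(1+\kappa_d/p)^p}\ge(1+\kappa_d)e^{-\kappa_d}.$$

*The first determinant bound is attained for all $p$ and $d$. The factor in the upper bound on $\bar X_{11}$ is the smallest one that is valid for all $p$.*

**Proof.** Write $\tau=\kappa_d$. After a congruence, we may assume that $\bar X_{11}=I$. By Theorem 4.1 and Lemma 4.1, some $K\succeq0$ with trace $\tau$ satisfies $I+K\perp\mathcal F$. Also $U_a^{-1}\perp\mathcal F$. Hence

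$$\operatorname{tr}((I+K)U_a)=p+\tau,\qquad\operatorname{tr}U_a^{-1}=p.$$

Let $u_i$ be the eigenvalues of $U_a$, and let $u$ be the smallest. Then

$$\sum_i\frac{(1-u_i)^2}{u_i}=\tau-\operatorname{tr}(KU_a)\le\tau(1-u).$$

Keeping only the term for $u$ gives $u\ge1/(1+\tau)$. The right-hand side is therefore at most $\tau^2/(1+\tau)$, and this forces $1/(1+\tau)\le u_i\le1+\tau$ for all $i$. Since $1+\tau=d+2^{-d}$, the matrix inequalities follow.

The arithmetic-geometric mean inequality gives $\det(I+K)\det U_a\le(1+\tau/p)^p$. Together with $\det(I+K)\ge1+\tau$, this proves the determinant bounds.

For sharpness, let $\mathcal F=\{V\in\mathcal S^p_+:\operatorname{tr}V=1\}$, so that $U_a=I/p$. Let $v$ be a unit vector. The matrix $K=\tau vv^T$ lies in $\mathcal K_d$ by Lemma 4.2, and it fits $U=(I+K)/(p+\tau)$. Thus $U\in\mathcal L_d(\mathcal F)$. This point attains the determinant bound. The largest eigenvalue of $U_a^{-1}U$ is $p(1+\tau)/(p+\tau)$, which tends to $1+\tau$ as $p\to\infty$. ∎

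The same point attains equality in (1.6), so the constant $\kappa_d$ is best possible. For $d=1$, the corollary shows that the limit point always has more than 90 percent of the largest determinant on the optimal set.

## 7. Summary and open questions

Under Assumptions 1 and 2, the theorem of Sporre and Forsgren has been sharpened to an equivalence. A problem (1.4) arises from a central path precisely when its correction term has a value in $\mathcal T$ at the solution. Along the way, $M(\mu)$ was seen to converge, which answers the question at the end of [18]. That fact alone already follows from their boundedness result and semialgebraicity.

For a fixed optimal set, Theorem 4.1 gives the set of possible limit points explicitly for all but finitely many gaps. The cases it leaves open have $d\ge2$ and $d(d+1)/2<\dim\mathcal F+2$. There we have the implicit description of Lemma 2.3 and two inclusions with optimal constants. An explicit answer would follow from a description of the spectra of the members of $\mathcal K_d$ whose trace lies strictly between $d/2$ and $\kappa_d$. We have not obtained such a description.
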